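# Optimal utilisation scheduling: finite rules for three threads, universal computation for four

Claude

*Autonomous unpublished manuscript*

**Abstract:** Non-preemptive threads with random, bounded run-times can be kept near rational target shares of a resource by solving a discounted Markov decision process with infinitely many states. Existing methods describe its policies by a finite table with a default rule, or by finitely many cones. We study when an exactly optimal policy has such a description. With two threads, the greedy policy is optimal. With three, it is optimal outside an explicit finite set of wrapped states. With four or more, for every rational target and discount factor, the run-time distributions can be chosen so that the optimal actions along a line of states reproduce the output of any given Turing machine. For one fixed four-thread system, it is therefore undecidable whether a thread is optimal throughout a given arithmetic progression of states, and EXPTIME-complete to decide whether it is optimal in a single state given in binary. When run-times are given in binary, even the third decision of an optimal four-thread scheduler started from zero utilisation is EXPTIME-hard.

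**Keywords:** scheduling; Markov decision processes; policy representation; verification; undecidability.

## 1 Introduction

A scheduler for an autonomic system must share a resource among activities whose durations it cannot predict. After an overrun, or a period in which some threads were blocked, it must restore the intended shares without outside help. Its designer therefore wants a policy that is optimal in every state, that can be written down, and whose properties can be checked before deployment.

Glaubius et al. (2009) pursued these goals with a Markov decision process (MDP) that penalises the distance from a target utilisation. They identified states with equal deviation from the target, which gives an infinite *wrapped* state model. Their expanding state policy iteration (ESPI) algorithm stores a policy for this model as a finite table together with a default rule, such as the greedy rule.

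### 1.1 Limitations of existing approaches

The analysis of ESPI guarantees only local optimality, on the states that it explores. It does not show that a globally optimal policy can be stored in ESPI's format. The conic policies of Glaubius et al. (2010a) are a compact alternative, proposed as an approximation.

Both formats rest on the expectation that optimal decisions are simple far from the target. This is plausible, since the penalty is convex and the transitions are the same everywhere. We show that it is correct for at most three threads and false for four.

### 1.2 Solution approach

In Section 3, we define the model and establish some estimates. In Section 4, we use the fact that runs of different threads commute. For bounded run-times, we prove that the greedy policy is optimal with two threads, and optimal outside a finite set with three (Theorem 1). With rational data, the whole optimal policy is then computable as a formula of linear integer arithmetic.

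In Section 5, we present the main result (Theorem 2). With four or more threads, any rational target and any rational discount factor, the optimal policy can simulate any Turing machine. Only two threads need random run-times.

In Section 6, we derive consequences for representing, computing and verifying optimal policies. Two of them concern systems started from zero utilisation. The third decision is EXPTIME-hard when run-times are given in binary (Theorem 3). Safety verification is undecidable if geometric run-times are allowed (Theorem 4).

All of the negative results concern exact optimality, in systems where two threads have equal mean run-times. They do not exclude good approximations.

## 2 Related work

### 2.1 Scheduling techniques

The model is due to Tidwell et al. (2008), and its wrapping to Glaubius et al. (2008). Glaubius et al. (2010b) bounded the cost of learning its run-time distributions. They also proved the Lipschitz estimate that appears in Equation (2) below. Results on chairman assignment (Tijdeman, 1980) and proportionate fairness (Baruah et al., 1996) bound the deviation from target for unit run-times. They do not describe the policies that minimise expected penalty.

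### 2.2 Complexity of optimal control

Optimal control of closed queueing networks is EXPTIME-complete (Papadimitriou and Tsitsiklis, 1999), as is finite-horizon control of an MDP with the horizon in binary (Balaji et al., 2019). Stability of queueing systems under given generalised priority policies is undecidable (Gamarnik, 2002). These reductions place a computation in a network, a transition graph or a policy. Here we may choose only run-time distributions for a single resource.

The closest work is on solvency games (Berger et al., 2008), in which a controller repeatedly chooses the step distribution of a random walk to avoid ruin. Guilmant et al. (2026) constructed a two-action game whose unique optimal strategy is not ultimately periodic. Their actions have characteristic polynomials with common factors, which cancel to leave a smaller recurrence. We use the same kind of cancellation, and make the remaining recurrence universal. The main obstacle is that the scheduling penalty ties the initial input of this recurrence to its coefficients.

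We also use the neural simulation of machines by Siegelmann and Sontag (1995). Interleaving several variables into one has precedents in language equations (Jeż and Okhotin, 2011). Polynomial multiples that give recursions with non-negative coefficients were studied by Roitman and Rubinstein (1992).

## 3 Scheduling policy design

### 3.1 System model

There are $n\ge2$ threads. When thread $a$ is dispatched, it holds the resource for a positive integer time, drawn independently from a distribution $P_a$. Run-times are bounded by an integer $\beta$ unless we state otherwise, and $\bar m$ denotes an upper bound on their means. The target $u$ has positive rational components that sum to one, the least being $u_{\min}$.

A utilisation state $x\in\mathbb Z_+^n$ records the time used by each thread. Its *deviation* is $z=x-\|x\|_1u$. Wrapped states correspond one-to-one to deviations, so we work with deviations. A run of thread $a$ of length $\theta$ adds $\theta v_a$ to $z$, where $v_a=\Delta_a-u$ and $\Delta_a$ is the $a$th unit vector.

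We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The cost of a deviation is

$$c(z)=\tfrac12\|z\|_1=\sum_a z_a^+=\sum_a z_a^-.$$

### 3.2 Scheduling decision model

Fix a discount factor $\gamma\in(0,1)$. For any real vector $z$ with sum zero, let $J(z)$ be the least expected value of $\sum_{t\ge0}\gamma^tc(z_t)$ starting from $z_0=z$. With $(P_af)(z)=\sum_\theta P_a(\theta)f(z+\theta v_a)$, the Bellman equation is

$$J=c+\gamma\min_aP_aJ. \tag{1}$$

An action is *optimal* at $z$ if it minimises $P_aJ(z)$, and *greedy* if it minimises $P_ac(z)$. The value function of Glaubius et al. (2009) is $V^*=-2\min_aP_aJ$, so these notions agree with theirs.

A run of length $\theta$ changes $c$, and each component of $z$, by at most $\theta$. Copying a policy from one starting point to another gives the first estimate below. Summing the expected changes in $c$ gives the second:

$$(1-\gamma)\,|J(z+\theta v_a)-J(z)|\le\theta,\qquad \Big|J(z)-\frac{c(z)}{1-\gamma}\Big|\le\frac{\bar m}{(1-\gamma)^2}. \tag{2}$$

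These estimates and the next two lemmas require only finite means. The first lemma transfers a local comparison of costs to a comparison of values.

**Lemma 1:** *Let $w$ have sum zero. If $c(y+w)-c(y)\ge\alpha$ whenever $\|y-z\|_\infty\le\ell$, then*

$$(1-\gamma)\big(J(z+w)-J(z)\big)\ge\alpha-\frac{\|w\|_1\,\bar m}{(1-\gamma)\ell}.$$

*Proof:* Follow an optimal policy from $z+w$. Apply the same actions and run-times from $z$, obtaining states $y_t$. Then

$$J(z+w)-J(z)\ge\sum_t\gamma^tE\{c(y_t+w)-c(y_t)\}.$$

By Markov's inequality, $\|y_t-z\|_\infty>\ell$ has probability at most $t\bar m/\ell$. On that event the cost difference is at least $-\frac12\|w\|_1\ge\alpha-\|w\|_1$. Otherwise it is at least $\alpha$. Summing over $t$ proves the claim. ∎

### 3.3 Overutilised threads

A thread that is far ahead of its share should not be dispatched.

**Lemma 2:** *There is a constant $C$ such that thread $a$ is neither optimal nor greedy when $z_a\ge C$. For run-times bounded by $\beta$, we may take $C=4n\beta/((1-\gamma)u_{\min})$.*

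*Proof:* If $y_a\ge0$, some other component of $y$ is non-positive. The formula $c=\sum_b y_b^-$ then gives $c(y+\theta v_a)\ge c(y)+u_{\min}\theta$. Since $c$ is even, $y_b\le0$ likewise implies $c(y-\theta v_b)\ge c(y)+u_{\min}\theta$.

Apply Lemma 1 with $\ell=3\bar m/((1-\gamma)u_{\min})$, first at $z$ and then at $z+\theta v_b$. We obtain

$$(1-\gamma)(J(z+\theta v_a)-J(z))\ge u_{\min}\theta/3\quad\text{if }z_a\ge\ell,$$
$$(1-\gamma)(J(z+\theta v_b)-J(z))\le-u_{\min}\theta/3\quad\text{if }z_b\le-\ell-\theta.$$

Choose $\beta'$ so that $E\{\theta;\theta>\beta'\}<\frac13u_{\min}E\{\theta;\theta\le\beta'\}$ for every thread. In the bounded case, take $\beta'=\beta$ and $\bar m=\beta$.

If $z_a\ge n(\ell+\beta')$, then $z_b\le-\ell-\beta'$ for some $b$. The two inequalities and Equation (2) give $P_aJ(z)>J(z)>P_bJ(z)$. The same argument applies with $c$ in place of $(1-\gamma)J$. ∎

This gives an upper bound on the difficulty of a single decision.

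**Lemma 3:** *For bounded run-times and rational data, the optimal actions at a given state can be computed in time exponential in the binary size of the input.*

*Proof:* By Lemma 2, we may forbid thread $a$ wherever $y_a\ge C$. Every state $y$ then reachable from $z$ satisfies $y_a\le\max(z_a,C+\beta)$ for all $a$. Its components sum to zero, and become integers when multiplied by the common denominator of $u$. There are at most exponentially many such states, and linear programming solves the resulting finite MDP exactly (Puterman, 1994). ∎

## 4 Two and three threads

We compare threads 1 and 2 through the differences

$$D=P_1J-P_2J,\qquad g=P_1c-P_2c.$$

Thus $D>0$ means that thread 2 is better. The usual interchange argument takes the form of an exact identity.

**Lemma 4:** *Suppose that thread 1 or thread 2 is optimal at each successor of $y$ under these two threads. Then*

$$D(y)=g(y)+\gamma\,(P_2D^+-P_1D^-)(y). \tag{3}$$

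*Proof:* At these successors, $\min_aP_aJ=P_2J-D^-=P_1J-D^+$. By Equation (1),

$$D=g+\gamma P_1(P_2J-D^-)-\gamma P_2(P_1J-D^+)$$

at $y$. The terms containing $J$ cancel because $P_1P_2=P_2P_1$. ∎

The intuition for the next result is that running thread 1 can only strengthen a greedy preference for thread 2. The negative term in Equation (3) then vanishes.

**Theorem 1:** *Let run-times be bounded by $\beta$, and let $C$ be as in Lemma 2. If $n=2$, the optimal actions are exactly the greedy actions in every state. If $n=3$, the same holds whenever*

$$\max_az_a\ge R:=(3C+2\beta)/u_{\min}.$$

*Proof:* If $n=3$, relabel so that $z_3\ge R$. Thread 3 is then neither optimal nor greedy. If $z_1\ge C$ or $z_2\ge C$, Lemma 2 leaves only one action, and we are done. Assume therefore that $z_1,z_2<C$.

Let $Y$ be the finite set of points $y=z+jv_1$ with $j\in\mathbb Z_+$ and $y_1<C+\beta$. When $n=3$, these points satisfy

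$$y_3=z_3-u_3j,\qquad y_3=-y_1-y_2>u_2j-2C-\beta.$$

Eliminating $j$ gives $(u_2+u_3)y_3>u_2z_3-u_3(2C+\beta)\ge C+\beta$. Every successor of $y$ therefore has third component above $C$. So Equation (3) holds throughout $Y$, as it also does when $n=2$.

On $Y$, the third component of the cost, if present, contributes only a constant to $g$. Put $\psi(s;p,p')=(s+p)^+-(s-p')^+$, which is non-decreasing in $s$ for $p,p'\ge0$. With $\theta_a$ drawn from $P_a$,

$$g(y)=\text{constant}+E\,\psi\big(y_1;(1-u_1)\theta_1,u_1\theta_2\big)-E\,\psi\big(y_2;(1-u_2)\theta_2,u_2\theta_1\big).$$

Hence $g(z+jv_1)$ is non-decreasing in $j$ on $Y$.

Suppose that $g(z)\ge0$. We show that $D\ge0$ on $Y$ by downward induction on $j$. If $y_1\ge C$, only thread 2 is optimal, so $D(y)>0$. If $y_1<C$, all successors under thread 1 are later points of $Y$. Then $P_1D^-(y)=0$, and Equation (3) gives $D(y)\ge g(y)\ge0$. In particular, $D(z)\ge g(z)$.

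Exchanging threads 1 and 2 shows that $g(z)\le0$ implies $D(z)\le g(z)$. Thus $D(z)$ and $g(z)$ have the same sign. ∎

**Corollary 1:** *For $n\le3$, bounded run-times and rational data, one can compute a formula of Presburger arithmetic that defines the relation 'thread $a$ is optimal at $x$'. Every Presburger statement about this relation is decidable.*

*Proof:* Greedy actions are defined by rational linear inequalities. Only finitely many deviations satisfy $\max_az_a<R$. Each is specified by linear equations in $x$, and Lemma 3 computes its optimal actions. ∎

## 5 Four or more threads

With four threads, one thread can cross its target share while two others remain far behind. The two delayed threads then compete through their effect on that crossing, and the monotonicity used above can fail.

A *signalling machine* is a deterministic multi-tape Turing machine that starts on blank tapes and runs forever. It *signals* at step $t$ if its control state then belongs to a designated set.

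**Theorem 2:** *Let $n\ge4$, let $u$ and $\gamma\in(0,1)$ be rational, and let $\mathcal M$ be a signalling machine. Let threads $3,\dots,n$ always run for one quantum. There are finitely supported rational distributions $P_1,P_2$ and distinct wrapped states $x(t)=x^0+tx^1$, $t\in\mathbb Z_+$, with the following property. The unique optimal action at $x(t)$ is thread 2 if $\mathcal M$ signals at step $t$, and thread 1 otherwise.*

*Both distributions can be chosen arbitrarily close, in total variation, to any given finitely supported rational run-time distribution $\mu$ that gives positive probability to run-time one.*

We first isolate a scalar recurrence for the choice between threads 1 and 2. We then simulate the machine by a network, and the network by a recurrence of this form. Finally, we realise the recurrence with probabilities and bound the effect of the rest of the state space.

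### 5.1 Countdown model

Define

$$r(z)=z_3/u_3,\qquad d(z)=\min(-z_1,-z_2,z_4,\dots,z_n),\qquad u_*=u_4+\dots+u_n.$$

We call $d$ the *depth*. At non-negative depth, the cost equals

$$c_0(z)=z_4+\dots+z_n+u_3\,r(z)^+.$$

A run of thread 1 or 2 of length $\theta$ decreases $r$ by $\theta$.

Suppose that $P_1$ and $P_2$ have the same mean $m$. Let $J_0$ be the optimal cost when only these two threads may run and the cost is $c_0$ everywhere. The linear part of $c_0$ has the same expectation under every policy. For integer $r(z)$, it follows that

$$J_0(z)=\frac{z_4+\dots+z_n}{1-\gamma}-\frac{\gamma u_*m}{(1-\gamma)^2}+u_3\,\phi(r(z)),$$

where $\phi(r)=0$ for $r\le0$ and

$$\phi(r)=r^++\gamma\min_{a\in\{1,2\}}\sum_\theta P_a(\theta)\phi(r-\theta).$$

This is a variant of the renewal decision problem of Derman et al. (1978). We have $P_1J_0-P_2J_0=u_3F(r)$, where

$$F(r)=\sum_\theta(P_1(\theta)-P_2(\theta))\,\phi(r-\theta).$$

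Let $A(s)$ and $B(s)$ be the generating polynomials of $P_1$ and $P_2$. Identify $F$, $F^+$ and $F^-$ with their formal generating series. The calculation in Lemma 4 gives

$$F=\frac{s(A-B)}{(1-s)^2}+\gamma BF^+-\gamma AF^-.$$

Substituting $F^-=F^+-F$, we obtain

$$F=-\frac{sK}{\gamma(1-s)^2}+KF^+,\qquad\text{where}\quad 1-K=\frac{1-\gamma B}{1-\gamma A}. \tag{4}$$

The coefficients of $K$ may have either sign. However, $K$ determines both the feedback and the input in Equation (4), so we cannot choose initial conditions separately.

### 5.2 Network simulation

The following is a form of the construction of Siegelmann and Sontag (1995). We include it because we need its exact timing.

**Lemma 5:** *For every signalling machine there are a rational square matrix $W$ with zero diagonal, an index $l$ and a positive integer $e$ with the following property. Let $\eta(0)$ be the first unit vector, and let $\eta(t+1)=(W\eta(t))^+$. Then $(W\eta(1+et))_l$ is $1$ if the machine signals at step $t$, and $-1$ otherwise.*

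*Proof:* Store each tape as two infinite binary stacks. Encode a stack $b_1b_2\cdots$ by $\xi=\sum_i(2b_i+1)4^{-i}\in[1/3,1]$. Its top bit is $b=(4\xi-2)^+-(4\xi-3)^+$. Popping gives $4\xi-2b-1$, and pushing $b'$ gives $(\xi+2b'+1)/4$.

Use one bit for each control state. The conjunction of $j$ bits is $(\sum_i b_i-j+1)^+$, and a bit $b$ selects a value $\xi\in[0,1]$ through $(\xi+b-1)^+$. One machine step is therefore computed by a layered circuit of rational linear maps followed by positive parts. The constant $1$ is carried as a variable, and all variables are non-negative.

Close this circuit into a cycle of $e\ge2$ layers. Add a first coordinate, with no incoming weights, that loads the initial configuration. Then $\eta(1+et)$ holds configuration $t$ in the first layer, and the other layers are zero. Add a coordinate $l$ whose input is twice the sum of the signalling bits in that layer, minus its constant variable. No coordinate feeds itself. ∎

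### 5.3 A self-starting recurrence

We now place the coordinates of the network at separate offsets in successive frames of one sequence. Negative coefficients suppress all other positions. Four much larger negative coefficients start the computation, since Equation (4) reverses their sign in the input. We allow a small perturbation, which will be used to make the two means equal.

**Lemma 6:** *Let $W$ and $\eta$ be as in Lemma 5. There is a rational polynomial $k(\sigma)=\sum_{j=3}^Lk_j\sigma^j$, with $k_L<0$ and $k(\sigma)\le0$ for $\sigma\ge0$, and there are positive integers $M$ and $p_l$ and an $\varepsilon>0$, such that the following holds.*

*Suppose that $|\tilde k_1|,|\tilde k_2|\le\varepsilon$ and $\tilde k_j=k_j$ for $j\ge3$. Suppose that $|h_p+k_{p+3}|\le1$ for $0\le p\le L-3$, and that $h_p=0$ for larger $p$. Define*

$$f(p)=h_p+\sum_{j=1}^L\tilde k_jf^+(p-j)\quad(p\ge0),\qquad f(p)=0\quad(p<0). \tag{5}$$

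*Then, for some $\kappa>0$, we have $f(p_l+Mt)=\kappa\,(W\eta(t))_l$ for every coordinate $l$ and all $t\ge0$.*

*Proof:* Number the coordinates of $W$ from $4$ to $I$. Let the integer $\omega\ge1$ bound its absolute row sums. Add three *guard* coordinates $0,1,2$ and a *start* coordinate $3$. The extended matrix $\hat W$ has the new entries

$$\hat W_{0,1}=\hat W_{1,2}=\hat W_{2,0}=\omega,\quad\hat W_{3,0}=-1,\quad\hat W_{4,3}=1,\quad\hat W_{l,3}=-1\ \ (l>4).$$

All other new entries are zero.

*Offsets.* Put

$$o_i=8(4^i-1),\qquad M=8\cdot4^{I+1},\qquad L=M+o_I+1.$$

Since $M>4o_I$, base-four expansion shows that a sum of three offsets determines its summands up to order, even modulo $M$. In particular, the differences $o_l-o_i$ with $l\ne i$ are distinct.

Position $tM+o_i$ is *register $i$ of frame $t$*. All other non-negative positions are *idle*. A lag is *special* if it is congruent modulo $M$ to a difference of two offsets. Special lags are multiples of eight.

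We claim that every idle position $p\ge3$ is preceded by a guard register at a non-special lag in $[3,L]$. There are three cases.

1. If $8\nmid p$, guard 0 occurs at a lag in $[3,M+2]$, and this lag is not special.
2. If $8\mid p$ and $p<o_2=120$, use position 0, unless $p=96$. For $p=96$, use $o_1=24$, at the non-special lag 72.
3. If $8\mid p$ and $p>120$, all three guards occur at lags in $[8,M]$. Suppose that guard $a$ has a special lag, so that $p\equiv o_a+o_l-o_i$. As $p$ is idle, $i\notin\{a,l\}$. If also $p\equiv o_{a'}+o_{l'}-o_{i'}$, then $\{a,l,i'\}=\{a',l',i\}$ as multisets. This forces $i=i'$ and $a'\in\{a,l\}$. So at most two guards have special lags.

*Coefficients.* Let $\Lambda=10(I+1)\omega^2$, let $\Gamma\ge\Lambda$ be a large integer, and put $\varepsilon=1/\Gamma$. Define

$$k_{M+o_l-o_i}=\hat W_{l,i},\qquad k_{o_l-o_i}=0\ \ (l>i),\qquad k_{o_i+3}=-\Gamma\ \ (0\le i\le3).$$

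Set $k_j=-\Lambda$ for every other $j\in[3,L]$, including $j=L$. The first rule is consistent because $\hat W$ has zero diagonal. The first two rules cover exactly the special lags in $[3,L]$.

Each positive coefficient is at most $\omega$, and has its own two neighbouring coefficients equal to $-\Lambda$. Since $\sigma^{j-1}+\sigma^{j+1}\ge2\sigma^j$, we have $k(\sigma)\le0$ for $\sigma\ge0$.

*Simulation.* Below, $O(1)$ denotes a quantity bounded independently of $\Gamma$, of the position and of the perturbation. The input $h_p$ is $\Gamma+O(1)$ at $o_0,\dots,o_3$, and $O(1)$ elsewhere. Hence $f(0)=\Gamma+O(1)$, while $f(1)$ and $f(2)$ are $O(1)$.

For sufficiently large $\Gamma$, we prove two statements together by induction on the position:

- (a) $f(p)\le0$ at every idle position $p\ge3$.
- (b) In frame $t$, every register is at most $2\Gamma\omega^t$, and every guard is at least $\Gamma\omega^t/2$.

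Let $p\ge3$ be idle, with $tM\le p<(t+1)M$. As $L<2M-o_I$, only the registers of frames $t-1$ and $t$ can contribute to Equation (5). Their positive contributions total at most $4(I+1)\Gamma\omega^{t+1}$. The input and positions 1 and 2 add at most $O(1)$. The guard supplied by the claim contributes at most

$$-\Lambda\Gamma\omega^{t-1}/2=-5(I+1)\Gamma\omega^{t+1}.$$

This proves (a) at $p$.

Now consider a register. Registers in its own frame contribute nothing. Positions 1 and 2 lie at lags congruent to 7 and 6 modulo eight. They therefore avoid the coefficients $-\Gamma$ and contribute $O(1)$. Thus $f(o_l)=h_{o_l}+O(1)$ and, for $t\ge1$,

$$f(tM+o_l)=\sum_i\hat W_{l,i}\,f^+((t-1)M+o_i)+O(1).$$

For $t\ge2$ the error term is exactly zero, because $2M-2>L$.

In frame 0, registers $0,\dots,3$ are $\Gamma+O(1)$ and the others are $O(1)$. In frame 1, the guards are $\omega\Gamma+O(1)$, register 4 has a value $\kappa=\Gamma+O(1)$, and every other register is $-\Gamma+O(1)<0$.

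In each frame $t\ge2$, it follows that the guards are $\omega^{t-1}(\omega\Gamma+O(1))$ and the start register is negative. The remaining registers equal $\kappa W\eta(t-2)$ exactly, and so are at most $\kappa\omega^{t-1}$. These values prove (b), and the lemma follows with $p_l=2M+o_l$. ∎

### 5.4 Run-time distributions

Equation (4) depends only on the ratio of $1-\gamma B$ to $1-\gamma A$. We can therefore choose a common factor to make all probabilities non-negative.

We use Pólya's theorem (Hardy et al., 1952, Theorem 56) in the following form. If a real polynomial $Q$ is positive on $[0,\infty)$, then for all large $N$, every coefficient of $(1+\sigma)^NQ(\sigma)$ up to its degree is positive.

**Lemma 7:** *Let $\gamma$, $\mathcal M$ and $\mu$ be as in Theorem 2. Arbitrarily close to $\mu$ there are finitely supported rational run-time distributions $P_1,P_2$ with a common mean $m>1$ and the following property. For some positive integers $r_0,r_1$ and some $\delta\in(0,1)$, each $r=r_0+r_1t$ satisfies $|F(r)|\ge\delta^r$, and $F(r)>0$ exactly when $\mathcal M$ signals at step $t$.*

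*Proof:* Take $k$ from Lemmas 5 and 6. By Pólya's theorem, fix $N\ge1$ such that $(1+\sigma)^N(1-k(\sigma))$ has positive coefficients.

For a small rational $q>0$, let $h$ be the polynomial quotient of $-k(\sigma)/\sigma$ by $(\sigma-q)^2$, and put

$$\tilde k(\sigma)=-\sigma(\sigma-q)^2h(\sigma).$$

The remainder of the division has degree at most one, so $\tilde k$ differs from $k$ only in degrees one and two. As $q\to0$, we have $h\to-k/\sigma^3$ and $\tilde k\to k$. For small $q$, the hypotheses of Lemma 6 therefore hold. Moreover, the coefficients of

$$T_1=(1+\sigma)^N,\qquad T_2=(1+\sigma)^N(1-\tilde k)$$

are, up to the respective degrees, bounded above and below by positive constants.

Write $\mu(s)=\sum_j\mu_js^j$, and let $\rho=1-(1-\gamma)(1+q)^{-N}>\gamma$. Define $A$ and $B$ by

$$1-\gamma A(s)=(1-\rho\mu(s))\,T_1(qs),\qquad 1-\gamma B(s)=(1-\rho\mu(s))\,T_2(qs). \tag{6}$$

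Then $A(0)=B(0)=0$. For $j\ge1$, the coefficient of $s^j$ on either right-hand side is at most

$$q^{j-1}\big(qT_{a,j}-\rho\mu_1T_{a,j-1}\big),$$

where $T_{a,j}$ is the $j$th coefficient of $T_a$. This is non-positive for small $q$. So $A$ and $B$ have non-negative coefficients.

The choice of $\rho$ gives $A(1)=1$. By Equation (6),

$$K(s)=\tilde k(qs)=-q^3s(1-s)^2h(qs).$$

Hence $\gamma(B-A)=K\,(1-\gamma A)$ is divisible by $(1-s)^2$. Thus $A$ and $B$ generate probability distributions with the same mean. That mean exceeds one because $A$ has degree at least two. Both polynomials tend to $\mu$ as $q\to0$.

Equation (4) now reads $F=\gamma^{-1}q^3s^2h(qs)+\tilde k(qs)F^+$. Comparing coefficients with Equation (5) gives

$$F(p+2)=\gamma^{-1}q^{p+3}f(p).$$

Take $l$ and $e$ from Lemma 5, and put $r_0=2+p_l+M$ and $r_1=eM$. At $r=r_0+r_1t$ we obtain $F(r)=\pm\kappa\gamma^{-1}q^{r+1}$, with the required sign. Any sufficiently small $\delta$ gives the stated bound. ∎

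### 5.5 Return to the wrapped state model

The difference $F(r)$ is exponentially small in $r$. The error of the countdown model is exponentially small in the depth. Taking the depth to be a large multiple of $r$ therefore preserves the sign. For later use, we allow threads $3,\dots,n$ to have any run-time distributions with means at most $\bar m$.

**Lemma 8:** *Let $P_1,P_2$ be bounded by $\beta$ and have common mean $m>1$, and let $\delta>0$. There is an integer $\lambda$, depending only on $\gamma,u,\beta,m,\bar m$ and $\delta$, with the following property. Suppose that $r=r(z)$ is a positive integer, $|F(r)|\ge\delta^r$ and $d(z)\ge2\lambda r$. Suppose also that*

$$(1-\gamma)\big(P_aJ(y)-J(y+v_a)\big)\ge-u_*(m-1)/2 \tag{7}$$

*whenever $a\ge3$ and $\|y-z\|_\infty\le\lambda r$. Then the unique optimal action at $z$ is thread 2 if $F(r)>0$, and thread 1 if $F(r)<0$.*

*Proof:* Let $a\ge3$ and $1\le\theta\le\beta$. At any $y'$ of depth at least $\beta$, the formula for $c_0$ gives

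$$c(y'+v_a)-c(y'+\theta v_1)\ge u_*(\theta-1).$$

Every $y$ in the stated ball has depth at least $\lambda$. Apply Lemma 1 at $y+\theta v_1$, with $w=v_a-\theta v_1$ and $\ell=\lambda-\beta$, and average over $\theta$ drawn from $P_1$:

$$(1-\gamma)\big(J(y+v_a)-P_1J(y)\big)\ge u_*(m-1)-\frac{4\beta\bar m}{(1-\gamma)(\lambda-\beta)}.$$

For large $\lambda$, this and Equation (7) give $P_aJ(y)>P_1J(y)$. Only threads 1 and 2 can therefore be optimal in the ball.

It follows that $J$ and $J_0$ satisfy the same Bellman equation in the ball. Both lie within $\bar m/(1-\gamma)^2$ of $c/(1-\gamma)$ there, by the argument for Equation (2). Starting at a successor of $z$ under thread 1 or 2, we can iterate their common equation $\lfloor\lambda r/\beta\rfloor-1$ times without leaving the ball. Consequently,

$$|D(z)-u_3F(r)|\le\frac{4\bar m}{(1-\gamma)^2}\,\gamma^{\lfloor\lambda r/\beta\rfloor-1}.$$

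For large $\lambda$, the right-hand side is below $u_3\delta^r$ for every $r\ge1$. ∎

*Proof of Theorem 2:* Take $P_1,P_2$ from Lemma 7. The left-hand side of Equation (7) is zero for unit run-times, so it holds everywhere.

Let $\zeta$ be an integer vector that is a positive multiple of

$$\Big(0,\;0,\;u_3,\;\frac{1-u_3}{u_*}u_4,\;\dots,\;\frac{1-u_3}{u_*}u_n\Big).$$

Its deviation has third component zero and positive depth. For a large integer $j$, the deviation of $j\zeta-\Delta_4$ therefore has $r=1$ and depth at least $2\lambda$. Put

$$x(t)=(r_0+r_1t)(j\zeta-\Delta_4).$$

These are distinct wrapped states, since their first component is zero. Lemmas 7 and 8 give the stated optimal actions. ∎

## 6 Discussion

We use one signalling machine throughout this section. By padding, there is an EXPTIME-complete binary language $\mathcal E$ decidable in time $O(2^{|w|/2})$. Define a set $\mathcal L$ of positive integers with two kinds of members:

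- An odd integer with binary expansion $1w1$ belongs to $\mathcal L$ if $w\in\mathcal E$.
- An even integer $i=2^e(2j+1)$ belongs to $\mathcal L$ if a fixed universal machine finds, within $\log_2i$ steps, that program number $e$ halts.

Membership of $i$ is decidable in time $O(\sqrt i)$. Let $\mathcal M$ work in phases, with phase $i$ lasting $2i-1$ steps. One head times the phases by sweeping a growing block. The other tapes maintain $i$ in binary and test its membership, with finitely many initial phases built into the control. The machine signals at the end of phase $i$ if $i\in\mathcal L$.

Thus $\mathcal M$ signals exactly at the steps $i^2$ with $i\in\mathcal L$. For $e\ge1$,

$$\text{program }e\text{ halts}\iff\mathcal M\text{ signals at some }t\equiv4^e\pmod{2\cdot4^e}. \tag{8}$$

*Representation:* applying Theorem 2 to this machine gives the counterpart of Corollary 1.

**Corollary 2:** *For every $n\ge4$, rational $u$ and rational $\gamma\in(0,1)$, there is a fixed system with bounded run-times and rational probabilities for which:*

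1. *it is undecidable whether thread 1 is optimal at every state of a given arithmetic progression*
2. *deciding whether thread 1 is optimal at a state given in binary is EXPTIME-complete*
3. *no optimal policy on the whole wrapped state space is Presburger-definable, and none agrees outside a finite set with a rule determined by the signs of finitely many real affine functions.*

*Proof:* Part 1 follows from Equation (8). For part 2, map $w$ to $x(i^2)$, where $i$ has expansion $1w1$, and note that EXPTIME is closed under complement. Lemma 3 gives membership in EXPTIME.

A Presburger-definable optimal policy would let us decide the right-hand side of Equation (8). A rule determined by finitely many affine signs is eventually constant along $x(t)$, whereas each of threads 1 and 2 is uniquely optimal there infinitely often. ∎

Part 3 covers policies given by finitely many polyhedral cones. It also covers a finite table combined with a greedy default that breaks ties in a fixed order.

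*Scheduling from zero utilisation:* the states $x(t)$ describe a system in which threads 1 and 2 have been kept waiting. Two long runs can also lead an optimal scheduler to such a state.

**Theorem 3:** *Fix a rational $\gamma\in(0,1)$. Given a word $w$, one can construct in polynomial time a four-thread system with equal shares and bounded run-times, listed in binary, such that every policy optimal from $x=0$ behaves as follows. It first dispatches thread 4. If that run takes its longest possible time, it dispatches thread 3. If that run also takes its longest possible time, it dispatches thread 2 when $w\in\mathcal E$, and thread 1 otherwise.*

*Consequently, no scheduler that takes polynomial time per decision is optimal from zero on all such systems.*

*Proof:* Take $P_1,P_2$ from Lemma 7 and multiply their run-times by $S=\lceil4/(1-\gamma)^2\rceil$. Their mean $m$ now exceeds $S$. The new value of $F$ at $Sr'$ is $S$ times the old value at $r'$. Let $i$ have expansion $1w1$, and put $r=S(r_0+r_1i^2)$. Then $|F(r)|\ge\delta^r$, and $F(r)>0$ exactly when $w\in\mathcal E$.

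Fix an integer $\nu\ge8m$. For a large constant integer $j$, put $H=jr$ and $H'=3H-r$. Thread 3 runs for $H$ with probability $\nu/H$, and thread 4 runs for $H'$ with probability $1/H'$. Otherwise each runs for one quantum. We may take $\bar m=\nu+1$, so the constant $\lambda$ of Lemma 8 is independent of $j$ and $w$. Below, $o(1)$ tends to zero as $j\to\infty$, uniformly in $w$.

For the first decision, thread 4 has mean below two. Running it forever shows that $P_4J(0)\le2/(1-\gamma)^2$. Every other thread has mean at least $S$, so $P_aJ(0)\ge P_ac(0)\ge3/(1-\gamma)^2$. Hence only thread 4 is optimal.

For the second decision, let $z=H'v_4$ and

$$z'=z+Hv_3=\big(-H+\tfrac r4,\;-H+\tfrac r4,\;\tfrac r4,\;2H-\tfrac{3r}4\big).$$

We have $c(z)=(9/4+o(1))H$ and $c(z')=(2+o(1))H$. By Equation (2),

$$(1-\gamma)(P_3J(z)-J(z))\le1-\nu/4+o(1)<-m.$$

For every other thread, Equation (2) bounds the corresponding quantity below by $-m$. Hence only thread 3 is optimal.

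For the third decision, $r(z')=r$ and $d(z')=H-r/4\ge2\lambda r$ for large $j$. Let $\|y-z'\|_\infty\le\lambda r$. A unit run from $y$ leaves cost $(2+o(1))H$. The long runs of threads 3 and 4 leave costs $(5/2+o(1))H$ and $(17/4+o(1))H$. By Equation (2), $P_aJ(y)\ge J(y+v_a)$ for $a=3,4$. So Equation (7) holds, and Lemma 8 determines the action.

The final statement follows from $\mathrm P\ne\mathrm{EXPTIME}$. ∎

*Verification:* with bounded run-times, the proof of Lemma 3 shows that an optimal policy reaches finitely many wrapped states from zero. Model checking over that closure, as Glaubius et al. (2009) propose, is therefore possible. Geometric tails are enough to change this.

**Theorem 4:** *For every rational $\gamma\in(0,1)$, there is a fixed four-thread system with rational data, two bounded run-time distributions and two geometric ones, for which the following problem is undecidable. Given a Presburger-definable set of states, does an optimal policy started at zero ever dispatch thread 2 in that set with positive probability? This holds for every choice of optimal policy.*

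*Proof:* Let $u=(1/6,1/6,1/2,1/6)$. Take $P_1,P_2$ from Lemma 7, close enough to $\mu$ that both allow run-time one. Give threads 3 and 4 geometric run-times with a rational mean in $(1,\,1+u_*(m-1)/2]$. By Equation (2), Equation (7) holds everywhere.

By Lemma 8, the optimal action at any state with $r=r_0+r_1t$ and $d\ge2\lambda r$ records whether $\mathcal M$ signals at step $t$. We show that such a state is reachable for each $t$.

Fix $r$, and write $\tau=\|x\|_1$. Let every run take one quantum, except for the two specified below. Initially Lemma 2 keeps all deviations bounded, so thread 4 is eventually dispatched. Let that run take a long time $H$. In what follows, $O(1)$ is independent of $H$.

Until thread 3 or 4 runs next, Lemma 2 gives $x_1,x_2\le\tau/6+O(1)$. Hence $\tau\le3H/2+O(1)$ and $z_4\ge3H/4-O(1)$. For large $H$, thread 4 cannot be chosen in this period. Thread 3 must therefore be chosen at some time $\tau\in[H,\,3H/2+O(1)]$.

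Let that run take $r+\tau-2x_3$ quanta. The resulting state has $r(z)=r$, together with $z_1,z_2\le-H/6+O(1)$ and $z_4\ge H/2-O(1)$. Its depth exceeds $2\lambda r$ for large $H$. The finite history leading to it has positive probability.

Given $e$, take the set of states with $d\ge2\lambda r$ and $r=r_0+r_1t$ for some $t\ge0$ congruent to $4^e$ modulo $2\cdot4^e$. This set is Presburger-definable. By Equation (8), thread 2 is dispatched in it with positive probability exactly when program $e$ halts. ∎

*Global optimality of ESPI:* with two threads, Theorem 1 shows that a greedy default is already optimal. With three, run ESPI with a greedy default and with all wrapped states satisfying $\max_az_a<R$ as its initial set. Then any policy $\pi$ at which it halts is globally optimal.

To see this, use Theorem 1 to choose an optimal policy $\pi^*$ that equals the default outside the initial set. A Bellman backup of the value $V^\pi$ under $\pi^*$ cannot increase it on the final evaluation set, because ESPI has halted. It cannot increase it elsewhere, because there $\pi=\pi^*$. Iterating the backup gives $V^*\le V^\pi$. We make no claim here that ESPI always halts.

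## 7 Conclusions and future work

For bounded run-times and rational data, the structure of the optimal policy changes between three and four threads. With at most three threads, a finite table and the greedy rule describe it on the whole wrapped state space. With four, it can carry out arbitrary computation, even in systems arbitrarily close to equal shares and unit run-times.

The hard systems have two threads with equal means, and the differences between their action values are exponentially small. It remains open whether optimal policies have finite descriptions when all means are distinct, and whether the same division holds for long-run average cost.
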